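\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tcap}{T_{\mathrm{cap}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}

\title{Sample-optimal Pursuit of a Single Evader\\ under Moderate Relative Sensing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many noisy position samples a unit-speed pursuer needs to come within distance $\epsilon$ of an evader of speed $\nu\in(0,1)$ in the plane. Each sample may be wrong by $\beta$ times the estimated separation, whose initial value is $D$. Aleem, Nowzari and Pappas gave a self-triggered policy that needs finitely many samples when $\beta$ is small. For $0<\beta\le\min\{\nu/2,\sqrt{1-\nu}/3\}$, we show that the minimum worst-case number of samples over all deterministic policies is $\log(D/\epsilon)/\log(1/\rho)$, up to an additive constant depending only on $\nu$ and $\beta$. The factor $\rho$ is given in closed form. It is attained by a policy that retains the evader's history and fixes all its sampling times after the first observation. The matching lower bound allows arbitrary memory, curved paths, adaptive sampling and capture between samples. We also give a simpler policy that captures the evader whenever $\beta^2+\nu^2<1$. At every positive noise level admitted by Aleem, Nowzari and Pappas, its number of samples is asymptotically within a factor $3/2$ of the minimum.
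\end{abstract}

\section{Introduction}\label{se:intro}
We consider a pursuer that has to catch a slower evader in the plane, and that learns about the evader's position only by requesting samples. Each sample has a cost, and each has an error proportional to the estimated separation. We are interested in the smallest number of samples with which capture can be guaranteed, and in how the pursuer should use its past samples to reach that number.

\paragraph*{Literature review:} Two lines of work are relevant. The first limits how often the evader is observed. Pursuit with continuous observation is classical \citep{Isaacs}, and games in which the information is available only part of the time go back at least to \citet{MC}. For exact samples, \citet{ANPa} designed a self-triggered policy that captures the evader with finitely many of them. \citet[Proposition~1]{Maity} showed that moving to the last observed position reduces the separation by the factor $\nu$ per sample, so that $\lfloor\log(D/\epsilon)/\log(1/\nu)\rfloor$ further exact samples suffice. The closest work to ours is \citet{ANPb}, whose sensing model we adopt. Their policy tolerates a relative error $\beta<p(\nu)$, where $p(\nu)\le(1-\nu)/3$, and contracts the estimated separation by a factor $h_\beta(\nu)$ recalled in Section~\ref{se:statement}. They also proposed intersecting the reachable sets of past estimates and showed that this can lengthen an update interval. They did not derive a better worst-case sample count from it, or a lower bound.

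The second line allows errors but does not charge for observations. \citet{Rote} studied absolute errors, and \citet{VHI} studied errors in bearing. \citet{KS} considered continuous measurements with error at most $1/\lambda$ times the true separation. They showed that heading for the current estimate keeps the separation from growing when $\nu^2+\lambda^{-2}\le1$. Their lower bound uses two mirror-image evader paths that produce the same measurements, an idea that we also use. To our knowledge, the optimal number of noisy samples has not been determined before.

\paragraph*{Contribution:} Our main result, Theorem~\ref{thm:main}, replaces the finite sample bound of \citet[Theorems~3.2 and~4.1, Eq.~(14)]{ANPb} by the minimum over all deterministic policies, up to an additive constant. It holds on a set of parameters that contains
\begin{equation}\label{eq:range}
0<\beta\le\min\Big\{\frac{\nu}{2},\ \frac{\sqrt{1-\nu}}{3}\Big\}.
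\end{equation}
For $\nu\ge2/5$, this includes every positive noise level admitted in that work. As $\nu\to1$, it admits noise of order $(1-\nu)^{1/2}$, compared with $(1-\nu)^{3/2}$ there. The main tool is a measure of the pursuer's uncertainty that depends on \emph{pairs} of possible evader positions. For the rest of the range $0<\beta<p(\nu)$ we do not find the exact rate, but we determine it within a factor $3/2$, using a simple policy that is valid whenever $\beta^2+\nu^2<1$.

\paragraph*{Organization:} Section~\ref{se:statement} describes the model. Section~\ref{se:simple} presents the simple policy, and Section~\ref{se:memory} presents the policy with memory. Section~\ref{se:lower} gives the lower bounds and the main theorem. Section~\ref{se:numerics} compares the rates numerically. The longer derivations are in the Appendix.

\paragraph*{Notation:} We identify the plane with $\mathbb{C}$. The closed disc with center $c$ and radius $R$ is $\B(c,R)$, and $\B(R)=\B(0,R)$. Sums of sets are Minkowski sums, and $[y,z]$ is the segment from $y$ to $z$.

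\section{Problem statement}\label{se:statement}
The positions of the pursuer and the evader satisfy
\[
\dot r_p=u_p,\qquad \dot r_e=u_e,\qquad |u_p|\le1,\qquad |u_e|\le\nu,
\]
where $0<\nu<1$. \emph{Capture} occurs at any time at which $|r_e-r_p|\le\epsilon$. The pursuer takes samples at times $0=t_0<t_1<\cdots$. We write $p_k=r_p(t_k)$. The sample at $t_k$ is an arbitrary point $c_k$ such that
\begin{equation}\label{eq:noise}
r_e(t_k)\in C_k:=\B(c_k,\beta D_k),\qquad D_k:=|c_k-p_k|.
\end{equation}
The pursuer knows $\nu$ and $\beta\in(0,1)$. The first sample is given, with $D:=D_0>\epsilon$. Throughout,
\[
\alpha:=\arcsin\beta,\qquad \bar\nu:=\sqrt{1-\nu^2}.
\]

A \emph{policy} is a deterministic rule that maps $c_0,\dots,c_k$ to the next sampling time $t_{k+1}\in(t_k,\infty]$ and to a path of speed at most $1$ to be followed until then. In particular, the pursuer may turn or pause between samples. We denote by $N^*$ the least $N$ for which some policy captures the evader using at most $N$ samples, including $c_0$, for all evader trajectories and samples satisfying~\eqref{eq:noise}. Our goal is to determine $N^*$.

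The policy of \citet{ANPb} moves at full speed toward $c_k$ for the duration $D_k(\bar\nu-\beta)/(\bar\nu+\nu)$. Their bound on the number of updates is $\lceil\log(D/\epsilon)/\log(1/h_\beta(\nu))\rceil$, valid for $\beta<p(\nu)$. After cancelling common factors, their expressions read
\begin{equation}\label{eq:old}
h_\beta(\nu)=\frac{1}{1-\beta}\Big(1+\beta-(1-\nu)\frac{\bar\nu-\beta}{\bar\nu+\nu}\Big)\ge\frac{\nu+\beta}{1-\beta},
\qquad
p(\nu)=\frac{(1-\nu)\bar\nu}{2\bar\nu+1+\nu}\le\frac{1-\nu}{3}.
\end{equation}

\section{Design of an Update Law with a Range Bound}\label{se:simple}
We begin with a pursuer that remembers only an upper bound on the true separation. Assume that $\beta^2+\nu^2<1$, or equivalently that $\alpha+\arcsin\nu<\pi/2$. Set
\[
\tau_0:=\cos\alpha-\frac{\beta\nu}{\bar\nu}>0,\qquad
\sigma:=\frac{\beta}{\bar\nu}+\nu\tau_0=\nu\cos\alpha+\beta\bar\nu=\sin(\alpha+\arcsin\nu)<1,
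\]
and $M_k:=(1+\beta)D\sigma^k$. The pursuer moves toward $c_k$ by the distance $\min\{D_k,\tau_0M_k\}$, and samples again at $t_{k+1}=t_k+\tau_0M_k$.

\begin{proposition}[Decreasing Range Bound]\label{prop:simple}
If $\beta^2+\nu^2<1$, this policy ensures $|r_e(t_k)-p_k|\le M_k$ for all $k$. It therefore captures the evader with at most
\[
N_\sigma:=\left\lceil\frac{\log((1+\beta)D/\epsilon)}{\log(1/\sigma)}\right\rceil
\]
samples.
\end{proposition}
\begin{proof}
The bound holds for $k=0$. Suppose it holds for $k$, and normalize so that $p_k=0$, $M_k=1$ and $c=c_k\ge0$. Let $y=r_e(t_k)$. If $c\le\tau_0$, then $|y-p_{k+1}|\le\beta c\le\beta/\bar\nu$. Otherwise $p_{k+1}=\tau_0$, and
\begin{align*}
|y-\tau_0|^2&=\Big(1-\frac{\tau_0}{c}\Big)|y|^2+\frac{\tau_0}{c}|y-c|^2-\tau_0(c-\tau_0)\\
&\le1+\tau_0^2-\tau_0\Big(\frac1c+c\cos^2\alpha\Big)
\le1+\tau_0^2-2\tau_0\cos\alpha=\frac{\beta^2}{\bar\nu^2}.
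\end{align*}
In both cases the separation at $t_{k+1}$ is at most $\beta/\bar\nu+\nu\tau_0=\sigma$. Capture occurs by time $t_{N_\sigma}$, and the sample at that time is not needed.
\end{proof}

By~\eqref{eq:old}, $\sigma<\nu+\beta<h_\beta(\nu)$. As $\beta\to0$, $\sigma$ tends to the factor $\nu$ of \citet{Maity}. We show next that a pursuer with more memory can do better.

\section{Design of an Update Law with Memory}\label{se:memory}

\subsection{The Contraction Factor}
Assume that $\nu<1-\beta^2$. For an angle $\xi\in[0,\arccos\nu]$, define $\xi^*\in[0,\arccos\nu]$ by
\[
\cos\xi\,\cos\xi^*=\nu.
\]
Then $\alpha<\alpha^*<\pi/2$, and $\xi\mapsto\xi^*$ is a decreasing involution of $I:=[\alpha,\alpha^*]$. We define
\begin{equation}\label{eq:rho}
f(\xi):=\frac{\cos\xi\,\cos(\xi^*-\alpha)}{\cos(\xi-\alpha)},\qquad
\rho:=\min_{\xi\in I}f(\xi).
\end{equation}
Note that $0<\rho\le f(\alpha)=\nu\cos\alpha+\beta\sqrt{\cos^2\alpha-\nu^2}<\sigma<1$.

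We call $(\nu,\beta)$ \emph{regular} if $\nu<1-\beta^2$ and the minimum is attained at an angle $\chi$ which, together with $\psi:=\chi^*$, satisfies
\begin{equation}\label{eq:regular}
\chi\le\frac\pi6,\qquad \psi\ge2\chi,\qquad 1+\sin(\psi-\alpha)\le2\cos\chi .
\end{equation}
The following result is proved in Appendix~\ref{app:regular}.

\begin{proposition}[Regular Parameters]\label{prop:regular}
Every pair satisfying~\eqref{eq:range} is regular. For every regular pair, $\chi>\alpha$ and
\begin{equation}\label{eq:stationary}
\nu\sin(\chi-\alpha)\sin(\psi-\alpha)=\beta^2.
\end{equation}
The angles, and hence $\rho=f(\chi)$, are then given in closed form by
\begin{equation}\label{eq:closed}
\psi+\chi=\alpha+\arccos\frac{\nu^2-\beta^2}{\nu\cos\alpha},\qquad
\psi-\chi=\arccos\big(2\nu-\cos(\psi+\chi)\big).
\end{equation}
\end{proposition}

For a regular pair, we introduce the lengths
\[
d:=\frac{\sin(\chi-\alpha)}{\sin\chi},\qquad
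r:=\frac{\beta}{\sin\chi},\qquad
\tau:=\frac{\sin(\psi-\alpha)}{\sin\psi}.
\]
They satisfy
\begin{equation}\label{eq:triangles}
e^{i\alpha}=d+re^{i\chi}=\tau+\rho d\,e^{i\psi},\qquad \nu\tau=\rho r.
\end{equation}
To verify this, let $d'=\beta/\sin\psi$. Expanding gives $e^{i\alpha}=d+re^{i\chi}=\tau+d'e^{i\psi}$. Equation~\eqref{eq:stationary} says that $d'/d=\nu\tau/r$. Since $\nu=\cos\chi\cos\psi$, this common ratio equals
\[
\frac{d'\cos\chi+\nu\tau}{d\cos\chi+r}=\frac{\cos\chi\cos(\psi-\alpha)}{\cos(\chi-\alpha)}=\rho.
\]

The identities~\eqref{eq:triangles} describe a cycle. Seen from the pursuer, the evader can be anywhere in $\B(d,r)$. A sample fails to distinguish the two points $e^{\pm i\alpha}$ of this disc. The pursuer advances by $\tau$, and meanwhile each of the two points grows into a disc of radius $\rho r$ at distance $\rho d$. Each new disc is a rotated copy of the original one, scaled by $\rho$. We now show that the pursuer can secure this rate against every sequence of samples.

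\subsection{Update Policy for Pursuer}
For a nonempty compact set $K$, let
\begin{equation}\label{eq:Phi}
\Phi(K):=\max_{y,z\in K}\frac{|e^{-i\chi}y+e^{i\chi}z|}{2\cos\chi}.
\end{equation}
The function $\Phi$ is monotone under inclusion, positively homogeneous, and invariant under rotations about $0$ and under conjugation. Taking $y=z$ shows that $K\subseteq\B(\Phi(K))$, and $\Phi(\{y\})=|y|$. The key property of $\Phi$ is proved in Appendix~\ref{app:step}.

\begin{proposition}[One-step Contraction]\label{prop:step}
Let $(\nu,\beta)$ be regular. Let $K$ be compact and convex with $\Phi(K)\le d$, let $c\in\mathbb C$, and suppose that
\[
S:=\big(K+\B(r)\big)\cap\B(c,\beta|c|)
\]
is nonempty. Then there is a point $x$ with $|x|\le\tau$ and $\Phi(S-x)\le\rho d$.
\end{proposition}

As proposed by \citet{ANPb}, the pursuer intersects the reachable sets of its estimates. With $m_k:=(1+\beta)D\rho^k/(d+r)$ and $S_0:=C_0$, our policy is
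\begin{equation}\label{eq:policy}
\begin{aligned}
t_{k+1}&=t_k+\tau m_k,\\
p_{k+1}&\in\operatorname{argmin}\big\{\Phi(S_k-x):|x-p_k|\le\tau m_k\big\},\\
S_{k+1}&=\big(S_k+\B(\nu\tau m_k)\big)\cap C_{k+1}.
\end{aligned}
\end{equation}
The pursuer travels from $p_k$ to $p_{k+1}$ at constant velocity, and ties are broken by any fixed rule. Each $S_k$ is compact and convex and contains $r_e(t_k)$. The choice of $p_{k+1}$ is a convex problem in two variables.

\subsection{Capture Time \& Number of Samples}
\begin{theorem}[Capture with Memory]\label{thm:upper}
If $(\nu,\beta)$ is regular, the policy~\eqref{eq:policy} ensures $|r_e(t_k)-p_k|\le(1+\beta)D\rho^k$ for all $k$. It captures the evader with at most $\lceil\log((1+\beta)D/\epsilon)/\log(1/\rho)\rceil$ samples, at a time $\Tcap\le(1+\beta)D/(1-\rho)$.
\end{theorem}
\begin{proof}
We show by induction that there are compact convex sets $K_k$ with
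\begin{equation}\label{eq:invariant}
S_k-p_k\subseteq m_k\big(K_k+\B(r)\big),\qquad \Phi(K_k)\le d.
\end{equation}
For $k=0$, take coordinates with $p_0=0$ and $c_0=D$, and let $K_0=\{d\}$. The discs $C_0$ and $m_0\B(d,r)$ have real centers and the same rightmost point $(1+\beta)D$. Since $r\ge\beta d$, we have $m_0r\ge\beta D$, so the second disc contains the first.

Suppose that~\eqref{eq:invariant} holds for $k$. Since also $S_k\subseteq C_k$, Proposition~\ref{prop:step}, applied with $c=(c_k-p_k)/m_k$, gives $\Phi(S_k-p_{k+1})\le\rho d\,m_k=d\,m_{k+1}$. By~\eqref{eq:triangles}, $\nu\tau m_k=r\,m_{k+1}$. Thus~\eqref{eq:invariant} holds for $k+1$ with $K_{k+1}=(S_k-p_{k+1})/m_{k+1}$.

It follows that the separation at $t_k$ is at most $(d+r)m_k=(1+\beta)D\rho^k$, which gives the number of samples. Finally, $\Tcap\le\tau m_0/(1-\rho)$, and $\tau\le1\le d+r$.
\end{proof}

\section{Minimum Number of Samples}\label{se:lower}
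We now bound $N^*$ from below, assuming only that $\nu<1-\beta^2$. The adversary keeps two mirror-image positions $z$ and $\bar z$, relative to the pursuer, consistent with the samples. Here $z$ lies in the convex cone $\W:=\{me^{i\theta}:m\ge0,\ 0\le\theta\le\alpha\}$. We measure such a pair by
\[
U(z):=\min_{\xi\in I}\frac{\cos\xi\;\Re(e^{-i\xi^*}z)}{\cos(\xi-\alpha)}.
\]
The function $U$ is concave and positively homogeneous, hence superadditive. It satisfies $U(e^{i\alpha})=\rho$ and $U(1)=\nu$. On $\W$ it is nonnegative, and the choice $\xi=\alpha$ shows that $U(z)\le|z|$.

\begin{lemma}[Evader's Response]\label{lem:response}
Let $z\in\W$, $t>0$, $|x|\le t$ and $\ell:=\max\{|z-x|,|\bar z-x|\}$. There is a velocity $v$ with $|v|\le\nu$ such that $\ell+tv\in\W$ and $U(\ell+tv)\ge\rho\,U(z)$.
\end{lemma}
\begin{proof}
For $\xi\in I$, we have $\ell\ge|z-\Re x|\ge\Re(e^{-i\xi^*}z)-t\cos\xi^*$. Put $y(\xi):=\ell+\nu te^{i\xi}$. Multiplying the last inequality by $\cos\xi$ gives
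\begin{equation}\label{eq:response}
\Re\big(e^{-i\xi}y(\xi)\big)=\ell\cos\xi+\nu t\ge U(z)\cos(\xi-\alpha).
\end{equation}
If $\arg y(\xi)=\alpha$ for some $\xi\in I$, then~\eqref{eq:response} gives $|y(\xi)|\ge U(z)$. Hence $U(y(\xi))=\rho|y(\xi)|\ge\rho U(z)$.

Otherwise, since $\arg y(\alpha)\le\alpha$, continuity gives $y(\alpha^*)\in\W$. Write $y(\alpha^*)=me^{i\alpha}+b$ with $m,b\ge0$. By~\eqref{eq:response} at $\xi=\alpha^*$ and superadditivity,
\[
U(z)\le m+\frac{b\cos\alpha^*}{\cos(\alpha^*-\alpha)}=m+\frac{b\nu}{f(\alpha)}\le\frac{\rho m+\nu b}{\rho}\le\frac{U(y(\alpha^*))}{\rho}.\qedhere
\]
\end{proof}

A pursuer on a curved path might intercept this response between two samples. The next lemma shows that it can intercept only a small set of velocities.

\begin{lemma}[Blocked Velocities]\label{lem:blocked}
Let $q:[0,\infty)\to\mathbb C$ be $1$-Lipschitz, and let $|Z-q(0)|\ge u\ge2\epsilon$. Call $v\in\B(\nu)$ \emph{blocked} if $|Z+sv-q(s)|\le\epsilon$ for some $s\ge0$. The blocked velocities have area at most $72\pi\epsilon/u$.
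\end{lemma}
\begin{proof}
Such a time $s$ satisfies $s\ge(u-\epsilon)/2\ge u/4$. With $j=\lceil s/\epsilon\rceil$, we have $|Z+j\epsilon v-q(j\epsilon)|\le3\epsilon$. Thus $v$ lies in a disc of radius $3/j$ that depends only on $j$, and $j\ge J:=\lceil u/(4\epsilon)\rceil$. These discs have total area at most $9\pi\sum_{j\ge J}j^{-2}\le18\pi/J$.
\end{proof}

\begin{theorem}[Lower Bound for All Policies]\label{thm:lower}
If $\nu<1-\beta^2$, then
\[
N^*\ge\frac{\log(\kappa D/\epsilon)}{\log(1/\rho)},\qquad
\kappa:=10^{-3}\,\alpha\,\nu^2(1-\sqrt\rho)^2\cos\alpha .
\]
\end{theorem}
\begin{proof}
Fix a policy that takes at most $N$ samples, where $\kappa D\rho^N>\epsilon$. We construct an evader that escapes. Let $\Gamma:=1000/(\alpha\nu^2)$. We choose the samples so that, at each sampling time $t_k$, there are $z_k\in\W$ and a unit vector $n_k$ with the following properties.
\begin{enumerate}
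\item[(i)] Each of $p_k+n_kz_k$ and $p_k+n_k\bar z_k$ is the position at $t_k$ of an evader that is consistent with $c_0,\dots,c_k$ and has not been captured.
\item[(ii)] The number $u_k:=U(z_k)$ satisfies
\[
\sqrt{u_k}\ge\sqrt{\rho^{k+1}D\cos\alpha}-\frac{\sqrt\rho}{1-\sqrt\rho}\sqrt{\Gamma\epsilon}.
\]
\end{enumerate}
For $k=0$, take $n_0=(c_0-p_0)/D$ and $z_0=De^{i\alpha}\cos\alpha$. Both points lie on $\partial C_0$, and $u_0=\rho D\cos\alpha>\epsilon$.

Suppose that (i) and (ii) hold at $t_k$. Since $k+1\le N$ and $\kappa D\rho^N>\epsilon$, (ii) implies $u_k>\Gamma\epsilon$. The two points in (i) are at distance $|z_k|\ge u_k$ from $p_k$, and the pursuer's path up to $t_{k+1}$ is already determined. By Lemma~\ref{lem:blocked}, the velocities blocked from either point during this interval have area at most $72\pi\epsilon/u_k<\pi\nu^2$. If $t_{k+1}=\infty$, the evader picks an unblocked velocity and is never captured.

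Otherwise, let $t=t_{k+1}-t_k$. Of the two points, let $Z$ be one farthest from $p_{k+1}$, and write $Z=p_{k+1}+\ell n_{k+1}$ with $\ell\ge0$ and $|n_{k+1}|=1$. Take $v$ from Lemma~\ref{lem:response}, applied with $z=z_k$ and $x=(p_{k+1}-p_k)/n_k$. Let $\delta:=\sqrt{\Gamma\epsilon/u_k}<1$. The set
\[
(1-\delta)v+\delta\big(\W\cap\B(\nu)\big)\subseteq\B(\nu)
\]
has area $\delta^2\alpha\nu^2/2=500\epsilon/u_k>2\cdot72\pi\epsilon/u_k$. It therefore contains some $v'=(1-\delta)v+\delta v''$ such that neither $n_{k+1}v'$ nor $n_{k+1}\overline{v'}$ is blocked from $Z$. Let two evaders leave $Z$ with these velocities, and put
\[
z_{k+1}:=\ell+tv'=(1-\delta)(\ell+tv)+\delta(\ell+tv'')\in\W .
\]
By concavity, $u_{k+1}\ge(1-\delta)\rho u_k$. Hence $\sqrt{u_{k+1}}\ge(1-\delta)\sqrt{\rho u_k}=\sqrt\rho\,(\sqrt{u_k}-\sqrt{\Gamma\epsilon})$, which gives (ii). With $\theta=\arg z_{k+1}\le\alpha$, report the sample
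\[
c_{k+1}=p_{k+1}+n_{k+1}|z_{k+1}|/\cos\theta .
\]
Both evaders are at distance $D_{k+1}\sin\theta\le\beta D_{k+1}$ from it, which gives (i). After at most $N$ samples the case $t_{k+1}=\infty$ occurs, and the evader escapes.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}[Optimal Number of Samples]\label{thm:main}
Let $0<\nu<1$ and $0<\beta\le\min\{\nu/2,\sqrt{1-\nu}/3\}$, or more generally let $(\nu,\beta)$ be regular. Let
\[
\rho=\frac{\cos\chi\,\cos(\psi-\alpha)}{\cos(\chi-\alpha)},
\]
with $\chi$ and $\psi$ given by~\eqref{eq:closed}. Then, for all $D>\epsilon>0$,
\[
\frac{\log(\kappa D/\epsilon)}{\log(1/\rho)}\ \le\ N^*\ \le\ \left\lceil\frac{\log((1+\beta)D/\epsilon)}{\log(1/\rho)}\right\rceil .
\]
In particular, the policy~\eqref{eq:policy} is optimal among deterministic policies, up to an additive number of samples that depends only on $\nu$ and $\beta$.
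\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:regular} and Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

If $\nu\ge2/5$, then $(1-\nu)/3\le\nu/2$, so Theorem~\ref{thm:main} covers the whole range $0<\beta<p(\nu)$. For slower evaders, the remaining part of that range is covered by the following weaker result, proved in Appendix~\ref{app:slow}.

\begin{proposition}[Near-optimality at All Speeds]\label{prop:slow}
For all $\nu,\beta\in(0,1)$,
\[
\liminf_{D/\epsilon\to\infty}\frac{N^*}{\log(D/\epsilon)}\ge\Big(\log\frac{1+\beta}{\nu+\beta}\Big)^{-1}.
\]
If $0<\beta\le(1-\nu)/3$, and in particular if $0<\beta<p(\nu)$, then $\limsup_{D/\epsilon\to\infty}N_\sigma/N^*\le3/2$.
\end{proposition}

\section{Numerical Comparison}\label{se:numerics}
Table~\ref{tab:rates} evaluates the contraction factors at four pairs satisfying~\eqref{eq:range}. A factor $a$ corresponds to $\log10/\log(1/a)$ samples for each tenfold reduction of the capture radius. In these examples $\sigma$ is close to $\rho$, so most of the gain is already available to a pursuer that stores only a range bound.

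\begin{table}[ht]
\centering
\begin{tabular}{|cc|ccc|cc|}
\hline
 & & \multicolumn{3}{c|}{Contraction factor} & \multicolumn{2}{c|}{Samples per tenfold reduction}\\
$\nu$ & $\beta$ & $h_\beta(\nu)$ & $\sigma$ & $\rho$ & earlier bound & optimal\\ \hline
0.5 & 0.10 & 0.9107 & 0.5841 & 0.5834 & 24.6 & 4.3\\
0.5 & 0.20 & -- & 0.6631 & 0.6559 & -- & 5.5\\
0.9 & 0.01 & 0.9880 & 0.9043 & 0.9043 & 191 & 22.9\\
0.9 & 0.10 & -- & 0.9391 & 0.9375 & -- & 35.7\\ \hline
\end{tabular}
\caption{Comparison with \citet{ANPb}. A dash means that $\beta\ge p(\nu)$, where their bound does not apply.}
\label{tab:rates}
\end{table}

\section{Conclusions}\label{se:conclusions}
For regular parameters, which include the range~\eqref{eq:range}, we have found the number of noisy samples that a deterministic pursuer needs, up to an additive constant. In this range, adapting the sampling times to the samples after the first one can save at most a bounded number of samples in the worst case. The exact rate for other parameters remains open. We do not claim that $\beta^2+\nu^2<1$ is necessary for capture, or that our policies minimize the time-to-capture. The trade-off between capture time and the number of noisy samples is a natural next question.

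\appendix

\section{Derivation of the Regular Range}\label{app:regular}
We prove Proposition~\ref{prop:regular}.

\paragraph*{Stationarity:} The numerator of $f$ equals $\nu\cos\alpha+\beta\sqrt{\cos^2\xi-\nu^2}$, and its derivative is $-\beta\sin\xi/\sin\xi^*$. Let $a(\xi)=\cos\xi\sin(\xi-\alpha)$, so that $\sin\xi\cos(\xi-\alpha)=\beta+a(\xi)$. Then
\[
\sin\xi^*\cos^2(\xi-\alpha)\,f'(\xi)=-\beta\big(\beta+a(\xi)\big)+a(\xi)\big(\beta+a(\xi^*)\big)=\Delta(\xi),
\]
where
\[
\Delta(\xi):=\nu\sin(\xi-\alpha)\sin(\xi^*-\alpha)-\beta^2=\nu^2-\beta^2-\nu\cos\alpha\cos(\xi+\xi^*-\alpha).
\]
The last equality uses $\cos(\xi^*-\xi)+\cos(\xi^*+\xi)=2\nu$. For a regular pair, $\chi\ne\alpha$ because $\Delta(\alpha)=-\beta^2<0$, and $\chi\neq\alpha^*$ because $\chi<\psi$. Hence $\Delta(\chi)=0$, which gives~\eqref{eq:stationary} and~\eqref{eq:closed}.

\paragraph*{A test angle:} From now on assume~\eqref{eq:range}, which implies $\nu<1-\beta^2$. We claim that some $\xi_0>\alpha$ satisfies
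\begin{equation}\label{eq:test}
\xi_0\le\min\{\pi/6,\,3\nu/2\},\qquad \xi_0^*\ge2\xi_0,\qquad \Delta(\xi_0)\ge0 .
\end{equation}
We use the inequality $\sin(x-\alpha)\ge\sin x-\beta$ for $\alpha\le x\le\pi/2$.

If $\nu\le1/2$, let $\xi_0=\arcsin(0.9\nu)\le3\nu/2$. Then $\alpha<15^\circ$, $\alpha<\xi_0<27^\circ$ and $\xi_0^*>55^\circ$. Therefore
\[
\Delta(\xi_0)\ge\nu\cdot0.4\nu\cdot\sin40^\circ-\nu^2/4>0.
\]
If $\nu\ge1/2$, define $\xi_0\in(0,\pi/4)$ by $\cos\xi_0\cos2\xi_0=\nu$, so that $\xi_0^*=2\xi_0$. Then $y:=\cos\xi_0>0.88$, so $\xi_0<\pi/6<3\nu/2$. Moreover,
\[
1-\nu=(1-y)(1+2y+2y^2)\le\tfrac52(1-y^2).
\]
Thus $\beta^2\le\frac5{18}\sin^2\xi_0$ and $\beta\le0.528\sin\xi_0$, which gives
\[
\Delta(\xi_0)\ge\big(0.5\cdot0.472\cdot1.232-\tfrac5{18}\big)\sin^2\xi_0>0.
\]

\paragraph*{Location of the minimum:} The derivative of $\xi+\xi^*$ is $1-\tan\xi/\tan\xi^*$. Hence $\Delta$ is strictly increasing on the part of $I$ where $\xi\le\xi^*$. Also, $\Delta(\xi^*)=\Delta(\xi)$. By~\eqref{eq:test}, $\Delta$ has a zero $\chi\in(\alpha,\xi_0]$, and $f$ decreases on $[\alpha,\chi]$, increases on $[\chi,\chi^*]$ and decreases on $[\chi^*,\alpha^*]$. Since $f(\alpha)f(\alpha^*)=\nu$ and $f(\chi)<f(\alpha)<\sigma$, the minimum is at $\chi$ provided that $\sigma\le\sqrt\nu$.

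If $\nu\le1/2$, then $\sigma\le\sin(\arcsin(\nu/2)+\arcsin\nu)\le\nu(\frac32-\frac38\nu^2)$. The function $\sqrt\nu(\frac32-\frac38\nu^2)$ is increasing on $(0,1/2]$ and is less than $1$ at $1/2$, so $\sigma\le\sqrt\nu$. If $\nu\ge1/2$, then $\sigma\le\nu+(1-\nu)\sqrt{1+\nu}/3$. This is at most $\sqrt\nu$ exactly when $b(b+2)\le9$, where $b=\sqrt\nu+1/\sqrt\nu$. That holds because $b\le3/\sqrt2$.

\paragraph*{The three inequalities:} The first two conditions in~\eqref{eq:regular} follow from $\chi\le\xi_0$ and~\eqref{eq:test}. For the third, let $\zeta=\pi/2+\alpha-\psi\le\pi/2$. Since $\Delta(\chi)=0$ and $\beta\le\nu/2$,
\[
\zeta-\chi=\arcsin\frac{\nu^2-\beta^2}{\nu\cos\alpha}\ge\frac{3\nu}4\ge\frac\chi2 .
\]
Using $\chi\le\pi/6$, we conclude that
\[
\sin(\psi-\alpha)=\cos\zeta\le\cos\frac{3\chi}{2}\le1-\frac98\chi^2+\frac{27}{128}\chi^4\le1-\chi^2\le2\cos\chi-1 .
\]
This completes the proof.\qed

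\section{Derivation of the One-step Contraction}\label{app:step}
To prove Proposition~\ref{prop:step}, we bound $\Phi$ on one fixed set $\Lambda$ and then place $S$ inside a copy of $\Lambda$. Put $g:=\tau-d$. From~\eqref{eq:triangles} and $\psi\ge2\chi$, we have
\begin{equation}\label{eq:g}
g=\beta(\cot\chi-\cot\psi)=\rho d\,\frac{\sin(\psi-\chi)}{\sin\chi},\qquad
g\ge\frac{\beta}{\sin2\chi}=\frac{r}{2\cos\chi},\qquad
\beta\tau=\rho d\sin(\psi-\alpha).
\end{equation}
Define
\[
\Lambda:=\B(-g,r)\cap\bigcup_{u\ge0}\B\big(u,\beta(\tau+u)\big).
\]

\begin{lemma}[Reference Set]\label{lem:lens}
For a regular pair, $\Phi(\Lambda)\le\rho d$.
\end{lemma}
\begin{proof}
Let $H(s)=\max_{y\in\Lambda}\Re(e^{-is}y)$, which is even and $2\pi$-periodic. By~\eqref{eq:Phi}, it suffices to prove that
\[
F(\varphi):=H(\varphi+\chi)+H(\varphi-\chi)\le2\rho d\cos\chi\qquad\text{for }0\le\varphi\le\pi.
\]
We have
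\[
H(s)\le
\begin{cases}
r-g\cos s, & 0\le s\le\chi,\\
\rho d\cos(s-\psi), & \chi\le s\le\pi/2+\alpha,\\
\rho d\sin(\psi-\alpha), & \pi/2+\alpha\le s\le3\pi/2-\alpha .
\end{cases}
\]
The first bound comes from $\B(-g,r)$. The third holds because $u\cos s+\beta(\tau+u)\le\beta\tau$ in that range. The point $\rho d\,e^{i\psi}=-g+re^{i\chi}$ attains the first bound at $s=\chi$ and the third at $s=\pi/2+\alpha$. Every direction between these two is a nonnegative combination of them, which gives the second bound. In particular, $H\le\rho d$ everywhere.

If $\varphi+\chi\ge\pi/2+\alpha$, then $F(\varphi)\le\rho d(\sin(\psi-\alpha)+1)\le2\rho d\cos\chi$ by~\eqref{eq:regular}. If $2\chi\le\varphi\le\pi/2+\alpha-\chi$, then $F(\varphi)\le2\rho d\cos\chi\cos(\varphi-\psi)$. Finally, let $0\le\varphi\le2\chi$. Since $3\chi\le\pi/2$, the first two bounds and~\eqref{eq:g} give
\[
F(\varphi)\le\rho d\cos(\varphi+\chi-\psi)+r-g\cos(\varphi-\chi)=r-\rho d\,\frac{\sin(\psi-2\chi)}{\sin\chi}\cos\varphi .
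\]
The right side is nondecreasing in $\varphi$ because $\psi\ge2\chi$. At $\varphi=2\chi$ it agrees with the bound from the previous case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Write $K'=K+\B(r)$, $R=\beta|c|$ and $C=\B(c,R)$. If $|c|\le\tau$, take $x=c$. Then $\Phi(S-x)\le\beta\tau/\cos\chi\le\rho d$, by~\eqref{eq:g} and $\sin(\psi-\alpha)\le2\cos\chi-1\le\cos\chi$.

Now assume that $|c|>\tau$. We will find a point $Z$, a unit vector $n$ and a number $u\ge0$ such that
\begin{equation}\label{eq:goal}
S\subseteq\B(Z,r),\qquad c=Z+(g+u)n,\qquad |Z+gn|\le\tau .
\end{equation}
This suffices. Indeed, for $x=Z+gn$ we get $R=\beta|x+un|\le\beta(\tau+u)$. Hence $S-x\subseteq n\Lambda$, and Lemma~\ref{lem:lens} applies.

\smallskip\noindent\emph{Step 1: reduction to the circle $\partial C$.}
Since $S\ne\emptyset$, we have $(1-\beta)|c|\le d+r=(\sin(\chi-\alpha)+\beta)/\sin\chi$. For fixed $\chi$, the expression $\sin(\chi-\alpha)+2\sin\alpha$ increases with $\alpha\in[0,\chi]$, so it is less than $2\sin\chi\le1$. Therefore $|c|\sin\chi<1$, that is, $R<r$. We claim that, for every point $Z$,
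\begin{equation}\label{eq:crescent}
\partial C\cap K'\subseteq\B(Z,r)\quad\Longrightarrow\quad S\subseteq\B(Z,r).
\end{equation}
For $Z'\in K\setminus\{Z\}$, the crescent $\B(Z',r)\setminus\B(Z,r)$ is connected, and by hypothesis it misses $\partial C$. It contains a semicircle of radius $r>R$, so it cannot lie inside $C$. Thus it misses $C$, which proves~\eqref{eq:crescent}.

\smallskip\noindent\emph{Step 2: degenerate intersections.}
If $\partial C\cap K'$ has at most one point, then~\eqref{eq:crescent} gives $S\subseteq\B(Z,r)$ for some $Z\in K$. If $\partial C\subseteq K'$, let $Z$ be the point of $K$ nearest to $c$; note that $c\notin K$, as $|c|>d$. The point of $\partial C$ farthest from $Z$ is at distance $|c-Z|+R$ from $K$. So $|c-Z|+R\le r$, and again $S\subseteq\B(Z,r)$. In both cases $|Z|\le d$ and $|c-Z|>g$, so~\eqref{eq:goal} holds with $n=(c-Z)/|c-Z|$.

\smallskip\noindent\emph{Step 3: choice of $Z$.}
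In the remaining case, $\partial C\setminus K'$ has a component $J$ that is an open arc with distinct endpoints $A_+,A_-\in\partial K'$. Rotate about $0$ so that $A_\pm=M\pm iw$, with $M\in\mathbb C$ and $w>0$, and so that $J$ lies to the right of this chord. Then $c=M+b$ with $b$ real and $R^2=w^2+b^2$. Define
\[
\omega:=\arcsin(w/r),\qquad Z:=M-r\cos\omega,\qquad n:=1.
\]
Since $R<r$, the number $c-Z=b+r\cos\omega$ is positive. The circles $\partial C$ and $\partial\B(Z,r)$ both pass through $A_\pm$, so for all $y$,
\[
\big(|y-Z|^2-r^2\big)-\big(|y-c|^2-R^2\big)=2(c-Z)\Re(y-M).
\]
Thus $\partial C\setminus J\subseteq\B(Z,r)$, and~\eqref{eq:crescent} gives $S\subseteq\B(Z,r)$.

\smallskip\noindent\emph{Step 4: use of $\Phi(K)\le d$.}
Let $Z_\pm$ be the points of $K$ nearest to $A_\pm$, and write $A_\pm=Z_\pm+re^{\pm i\omega_\pm}$. We claim that $\omega_\pm\in[0,\omega]$. The vector $e^{i\omega_+}$ is an outer normal of the convex set $K'$ at $A_+$, and $A_-\in K'$, so $\sin\omega_+\ge0$. The inequality $|A_--Z_+|\ge r$ gives $\sin\omega_+\le w/r$. It remains to exclude $\omega_+\in[\pi-\omega,\pi]$. Write $A_+=c+Re^{i\gamma}$. Since $\sin\gamma=w/R>w/r$, we have $\gamma\in(\omega,\pi-\omega)$. The arc $J$ leaves $A_+$ in the direction $-ie^{i\gamma}$, whose inner product with $e^{i\omega_+}$ is $\sin(\gamma-\omega_+)$. In the case to be excluded this is negative, so $J$ would enter $\B(Z_+,r)\subseteq K'$, which is impossible. The argument for $\omega_-$ is symmetric.

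After conjugating if necessary, assume that $\omega_+\ge\omega_-$. Set
\[
\eta:=\frac{\omega_+-\omega_-}{2}\in\Big[0,\frac\pi4\Big),\qquad
\mu:=\chi-\frac{\omega_++\omega_-}{2}=\eta+\chi-\omega_+\in\Big(-\frac\pi2,\chi\Big],
\]
and $G:=M+w\tan\chi$. Substituting $Z_\pm=M\pm iw-re^{\pm i\omega_\pm}$, we obtain
\begin{equation}\label{eq:Q}
Q:=\frac{e^{-i\chi}Z_++e^{i\chi}Z_-}{2\cos\chi}=G-\frac{r\cos\mu}{\cos\chi}\,e^{i\eta},\qquad |Q|\le\Phi(K)\le d.
\end{equation}
Consequently, for $L>0$,
\begin{equation}\label{eq:thales}
\frac{r\cos\mu}{\cos\chi}\le L\cos\eta\quad\Longrightarrow\quad Q\text{ lies in the disc with diameter }[G-L,G].
\end{equation}

\smallskip\noindent\emph{Step 5: the chord satisfies $w\le\beta$.}
Suppose that $w>\beta=r\sin\chi$. We first check that $r\sin\chi\cos\mu\le w\cos\eta$. If $\omega_+\le\chi$, this holds because $\mu\ge\eta$. If $\omega_+>\chi$, it follows from $w\ge r\sin\omega_+$ and
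\[
\sin\omega_+\cos\eta-\sin\chi\cos\mu=\sin(\omega_+-\chi)\cos(\chi+\eta)\ge0.
\]
Apply~\eqref{eq:thales} with $L=w/(\sin\chi\cos\chi)$. The point $Q$ lies in the disc with diameter $[M-w\cot\chi,\,M+w\tan\chi]$, so $|Q-M|\le w\cot\chi$. By~\eqref{eq:triangles}, $d+\beta\cot\chi=\cos\alpha$. Hence
\[
\beta|M|\le\beta d+\beta w\cot\chi<w\cos\alpha .
\]
It follows that
\[
R=\beta|c|\le\beta|M|+\beta|b|<w\cos\alpha+|b|\sin\alpha\le\sqrt{w^2+b^2}=R,
\]
a contradiction. Thus $w\le\beta$, that is, $\omega\le\chi$.

\smallskip\noindent\emph{Step 6: conclusion.}
We now have $0\le\eta+\chi-\omega\le\mu\le\chi$, and so $\cos\mu\le\cos\eta\cos(\chi-\omega)$. By~\eqref{eq:g},
\[
G-Z=\frac{r\cos(\chi-\omega)}{\cos\chi}\le\frac{r}{\cos\chi}\le2g.
\]
By~\eqref{eq:thales}, $Q$ lies in the disc with diameter $[Z,G]$. This disc is contained in $\B(Z+g,g)$, so $|Z+g|\le d+g=\tau$. Membership in the same disc also gives
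\[
|Z-Q|^2\le|G-Z|^2-|G-Q|^2\le\frac{r^2\sin^2\mu}{\cos^2\chi}\le4g^2\sin^2\chi\le g^2,
\]
so $|Z|\le\tau$. Therefore $[Z,Z+g]\subseteq\B(\tau)$. Since $|c|>\tau$ and $c-Z>0$, we must have $c-Z>g$. This establishes~\eqref{eq:goal}.
\end{proof}

\section{Lower Bound at All Speeds}\label{app:slow}
The proof of Proposition~\ref{prop:slow} uses the fact that a slow agent can avoid a known path while staying in a bounded region. Such offline avoidance problems were studied by \citet{DSZ}. The isoperimetric argument below follows the idea of \citet{BKNS} and \citet{BGGK}.

\begin{lemma}[Local Avoidance]\label{lem:avoid}
For every $\eta>0$ there is a constant $L$ with the following property. For every $\epsilon>0$ and every $2$-Lipschitz $q:[0,\infty)\to\mathbb C$, there is an $\eta$-Lipschitz path $j$ with $|j(t)|\le L\epsilon$ and $|j(t)-q(t)|>\epsilon$ for all $t\ge0$.
\end{lemma}
\begin{proof}
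Scale so that $\epsilon=1$, and divide time into slots of length $1/\eta$. Call a lattice point \emph{threatened} in a slot if $q$ comes within distance $2$ of it during that slot. At most $b=\lceil(5+4/\eta)^2\rceil$ points are threatened in each slot. From an unthreatened point, the agent can safely stay put or move to a neighbor during the slot.

Let $n=4b$ and let $X_0$ be the grid $\{0,\dots,n-1\}^2$. Let $X_{i+1}$ consist of the points of $X_i$ that are unthreatened in slot $i$, together with their neighbors in the grid. We claim that $|X_i|\ge n^2/2$ for all $i$. Given this for $i$, choose a set $Y\subseteq X_i$ of exactly $n^2/2-b\ge n^2/4$ unthreatened points. Call a row or column \emph{mixed} if it meets both $Y$ and its complement. If no row is contained in $Y$, at least $n/4$ rows are mixed. If no row is disjoint from $Y$, at least $n/2$ rows are mixed. Otherwise every column is mixed. So $Y$ has at least $n/4=b$ neighbors outside $Y$, and $|X_{i+1}|\ge n^2/2$.

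Thus safe paths of every finite duration exist. By K\"onig's lemma there is an infinite one, and we may take $L=2n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Fix $\nu'\in(0,\nu)$ and $\beta'\in(0,\beta)$, and put $\rho'=(\nu'+\beta')/(1+\beta')$. Consider a policy that takes at most $N$ samples. We choose the samples together with discs $E_k=\B(c_k,R_k)$ such that $R_k\le\beta'D_k$, starting with $R_0=\beta'D$. Let $w_k=\nu'D_k+R_k$.

Given $E_k$ and $t=t_{k+1}-t_k<\infty$, put $\ell=|c_k-p_{k+1}|\ge D_k-t$ and $R=R_k+\nu't$. Then $\nu'\ell+R\ge w_k$. If $R\le\beta'\ell$, let $E_{k+1}=\B(c_k,R)$. Otherwise, let $E_{k+1}$ be the disc of radius $\beta'(\ell+R)/(1+\beta')\le R$ that is internally tangent to $\B(c_k,R)$ at a point farthest from $p_{k+1}$. In this second case $D_{k+1}=(\ell+R)/(1+\beta')$ and $w_{k+1}=\rho'(\ell+R)$. In both cases,
\[
E_{k+1}\subseteq E_k+\B(\nu't),\qquad R_{k+1}\le\beta'D_{k+1},\qquad w_{k+1}\ge\rho'w_k.
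\]
Hence $D_k\ge w_k/(\nu'+\beta')\ge(\rho')^kD$.

Choosing points backward from the last disc gives a $\nu'$-Lipschitz path $y$ with $y(t_k)\in E_k$ at all sampling times, constant after the last one. The samples determine the whole path $r_p$. Apply Lemma~\ref{lem:avoid} with $q=r_p-y$ and $\eta=\nu-\nu'$. The evader $r_e=y+j$ has speed at most $\nu$ and is never captured. It satisfies~\eqref{eq:noise} provided that $L\epsilon\le(\beta-\beta')(\rho')^ND$. Therefore
\[
N^*\ge\frac{\log\big((\beta-\beta')D/(L\epsilon)\big)}{\log(1/\rho')}.
\]
Letting $D/\epsilon\to\infty$, and then $\nu'\to\nu$ and $\beta'\to\beta$, proves the first statement.

If $\beta\le(1-\nu)/3$, then $\beta^2+\nu^2<1$ and $(1+\beta)^2(\nu+\beta)\le(1+\beta)^2(1-2\beta)\le1$. Hence
\[
\frac{\nu+\beta}{1+\beta}\ge(\nu+\beta)^{3/2}\ge\sigma^{3/2},
\]
and the second statement follows from the first.
\end{proof}

\end{document}
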